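\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=cyan]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EOPT}{\widetilde{\mathrm{OPT}}}
\newcommand{\plug}{\mathcal{A}_{\mathrm{plug}}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}

\title{Fairness in Matching from $\sqrt{n}$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When merits in a two-sided market are uncertain, the entitlements of the individuals are typically estimated by sampling. Devic, Kempe, Sharan, and Korolova showed that with $n$ individuals, $O(n^2\log n/\epsilon^2)$ samples suffice to come within a factor $1-\epsilon$ of both a desired fairness level $\phi$ and the optimal $\phi$-fair utility. We show that the right dependence on $n$ is $\sqrt n$. For every fixed $\phi\in(0,1)$, a randomized matching that is \emph{exactly} $\phi$-fair and has a $1-\epsilon$ fraction of the optimal utility can be drawn using $O(\sqrt n/\epsilon^2)$ samples. No algorithm can do better, even if it may give up a factor $1-\epsilon$ in fairness. Uniformly over $\phi\in[1/2,1)$, the sample complexity of exact fairness is $\sqrt n/((1-\phi)\epsilon^2)$ up to a factor $O(\log^3 n)$. The upper bounds hold for arbitrary preferences, non-negative utilities, and arbitrarily correlated merits. They are attained by solving the empirical linear program with no smoothing.
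\end{abstract}

\section{Introduction}
\label{sec:intro}

When students are assigned to schools or applicants to jobs, the merits that ought to decide the assignment are known only through a statistical model. \citet{devic}, extending the work of \citet{singh} on rankings, turn such a model into entitlements. Let $\ell_{x,k}$ be the probability that individual $x$ would get one of her top $k$ choices if the merits were revealed and the individual-optimal stable matching were used. A randomized matching is \emph{$\phi$-fair} if it gives her one of these choices with probability at least $\phi\,\ell_{x,k}$, for all $x$ and $k$. Given the $\ell_{x,k}$, a principal can maximize his utility under this requirement with a linear program (LP).

In general, the $\ell_{x,k}$ are available only by simulation, and each sample costs a draw of the merits and a run of Gale--Shapley. The main theorem of \citet{devic} controls the effect of estimation error. If all estimates are within $\epsilon_0/2$ of the truth, then a smoothed LP achieves fairness $\phi(1+\epsilon_0/2)/(n\epsilon_0+1)$ and a $1/(\phi n\epsilon_0+1)$ fraction of the optimal utility. A loss of $\epsilon$ thus calls for $\epsilon_0\approx\epsilon/n$, which their sampling bound provides with $O(n^2\log n/\epsilon^2)$ samples. They show that the analysis is tight for their algorithm under adversarial errors. This leaves open how many samples the problem itself requires.

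One might expect the answer to be at least linear. Each individual has a distribution over $n$ resources, and with $o(n)$ samples, most of her possible outcomes may never be observed. However, the principal does not need to learn these distributions. He needs to find enough profitable \emph{trades} among the sampled entitlements. We show that about $\sqrt n$ samples are necessary and sufficient for this.

\paragraph{Contributions.}
We bound the number of samples needed to obtain a $1-\epsilon$ fraction of the optimal $\phi$-fair utility. In this summary, $\phi\ge1/2$, and $\epsilon$ is at most a small constant.
\begin{enumerate}
\item \emph{Exact fairness.} For $\phi<1$, exact $\phi$-fairness is achieved with
\[
O\!\left(\frac{\sqrt n\,\log^3 n}{(1-\phi)\,\epsilon^2}\right)\text{ samples (Theorem~\ref{thm:main}), and requires }\;
\Omega\!\left(\frac{\sqrt n}{(1-\phi)\,\epsilon^2}\right)\text{ (Theorem~\ref{thm:lower}).}
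\]
For fixed $\phi<1$, a second analysis removes the logarithms, so the answer is $\Theta(\sqrt n/\epsilon^2)$ (Theorem~\ref{thm:nolog}). For $\phi=1$, no fixed number of samples suffices.
\item \emph{Approximate fairness.} Fairness $(1-\epsilon)\phi$, the goal of \citet{devic}, is achieved for every $\phi\le1$ with $O(\sqrt n\log(1/\epsilon)/\epsilon^2)$ samples, and requires $\Omega(\sqrt n/\epsilon^2)$.
\end{enumerate}
In these results, probabilities include the algorithm's own sampling. One can also ask for approximate fairness conditional on the samples, which the theorem of \citet{devic} provides with high probability. Section~\ref{sec:extensions} notes that this takes $O(n\log n/\epsilon^2)$ samples and cannot be done with $o(n)$.

Both $\sqrt n$ upper bounds rest on one observation. Every individual can be assigned a \emph{host} resource so that no resource hosts more than $\lceil\sqrt n\rceil$ individuals, and no matching gives more than $\lceil\sqrt n\rceil$ individuals something better than their hosts. Outcomes above the hosts are then few, and can be handled sample by sample. Errors in all other outcomes are absorbed with the help of a small reserve at the hosts.

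\section{Preliminaries}
\label{sec:prelim}

\subsection{The Setting}
We use the model of \citet{devic}. The sets $\X$ of individuals and $\Y$ of resources both have size $n\ge2$. Individual $x$ has a known ranking $r_x:\Y\to[n]$, with rank $1$ the best. A merit matrix $V=(v_{x,y})$, without ties at any resource, is drawn from an arbitrary distribution $\Gamma$. Each resource orders the individuals by decreasing merit, and $M:\X\to\Y$ denotes the resulting individual-optimal stable matching \citep{gs}.

Let $Q=(q_{x,y})$ be the doubly stochastic matrix with $q_{x,y}=\PP[M(x)=y]$. For any matrix $W=(w_{x,y})$, write
\[
W[x,k]=\sum_{y:\,r_x(y)\le k}w_{x,y}.
\]
The entitlements are $\ell_{x,k}=Q[x,k]$, with $\ell_{x,0}=0$.

\begin{definition}[\citealp{devic}]
\label{def:fair}
A randomized algorithm is \emph{$\phi$-fair} if its output matching $M'$ satisfies $\PP[r_x(M'(x))\le k]\ge\phi\,\ell_{x,k}$ for all $x$ and $k$.
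\end{definition}

Algorithms access $\Gamma$ through $m$ independent samples. We write $M_1,\dots,M_m$ for the corresponding matchings, $\widetilde Q$ for the average of their permutation matrices, and $\tilde\ell_{x,k}=\widetilde Q[x,k]$. Logarithms are natural, and $c_0,c_1,\dots$ are positive absolute constants.

\subsection{The Principal's Utility}
The principal has known utilities $\mu_{x,y}\ge0$. We set $U(W)=\sum_{x,y}\mu_{x,y}w_{x,y}$ and
\begin{equation}
\label{eq:lp}
\OPT_\phi=\max\bigl\{U(P):\ P\text{ doubly stochastic},\ P[x,k]\ge\phi\,\ell_{x,k}\ \text{for all }x,k\bigr\}.
\end{equation}
The \emph{empirical LP} has $\tilde\ell$ in place of $\ell$, and its value is $\EOPT_\phi$. The matrices $Q$ and $\widetilde Q$ are feasible for the respective programs, and both values are non-increasing in $\phi$.

To bound either value from below, it is enough to give a non-negative matrix that meets the fairness constraints and has row and column sums \emph{at most} $1$. Increasing entries makes such a matrix doubly stochastic, and harms neither fairness nor utility.

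\subsection{Two Tools}
The first tool is a standard Bernstein-type inequality.

\begin{lemma}
\label{lem:conc}
Let $Z_1,\dots,Z_m\in[0,R]$ be adapted random variables whose conditional means $\nu_t$, given the past, satisfy $\sum_t\nu_t\le m\nu$ almost surely. For $\theta\in(0,1]$ and $\lambda\ge0$, with probability at least $1-2e^{-\lambda}$,
\[
\max_{t\le m}\Bigl|\sum_{i\le t}(Z_i-\nu_i)\Bigr|\le\theta m\nu+R\lambda/\theta .
\]
\end{lemma}
\begin{proof}
Scale so that $R=1$. The conditional variance of $Z_i$ is at most $\nu_i$, and $e^w\le1+w+w^2$ for $|w|\le1$. Hence $\exp(\pm\theta\sum_{i\le t}(Z_i-\nu_i)-\theta^2\sum_{i\le t}\nu_i)$ is a supermartingale for either sign. By Ville's maximal inequality, each exceeds $e^\lambda$ with probability at most $e^{-\lambda}$.
\end{proof}

The second tool says that polynomially many cuts control all flows in an undirected graph. For a vertex set $C$, let $\capa(C)$ be the total capacity of the edges leaving $C$, and let $d(C)=\sum_{w\in C}d(w)$.

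\begin{theorem}[\citealp{racke}]
\label{thm:racke}
Every connected undirected graph with $N\ge2$ vertices and positive edge capacities has a family $\mathcal C$ of at most $N^{c_0}$ vertex sets with the following property, for $\alpha=c_0\log N\ge1$. If a vector $d$ on the vertices sums to zero and $|d(C)|\le\capa(C)$ for all $C\in\mathcal C$, then some flow has net inflow $d(w)$ at every vertex $w$ and uses each edge to at most $\alpha$ times its capacity.
\end{theorem}

This is R\"acke's theorem in the language of congestion approximators \citep{sherman}. R\"acke gives a convex combination of decomposition trees that maps into the graph with congestion $O(\log N)$, and $O(N^2)$ trees suffice by Carath\'eodory's theorem. The family $\mathcal C$ consists of the cuts defined by their edges, so the hypothesis says that $d$ can be routed in each tree. Parallel edges may be merged. We use the theorem only in the analysis.

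\section{Discussion and Related Work}
\label{sec:discussion}

\subsection{Sampling and Fairness}
The probability in Definition~\ref{def:fair} is over all of the algorithm's randomness, including its samples. This is the sense in which Thompson sampling, which outputs $M_1$, is $1$-fair in \citet{singh} and \citet{devic}. It suits a principal who runs the whole procedure, with fresh samples, whenever he needs a matching.

\citet{devic} smooth their estimates because, \emph{given} the samples, the empirical LP can ignore an entitlement that was never observed. Under Definition~\ref{def:fair}, such runs are offset exactly by the runs in which the entitlement is overestimated. A principal who must publish one fixed lottery does need the conditional guarantee, and Proposition~\ref{prop:conditional} covers that case.

\subsection{Related Work}
The closest result is the main theorem of \citet{devic}, which extends and corrects a claim of \citet{singh} for rankings. We are not aware of a better published sample bound for matching. Both papers give a network or LP formulation of the problem; the flow view of the constraints in \eqref{eq:lp} goes back to \citet{as}. \citet{aziz} optimize over lotteries that stochastically dominate a given one, subject to ex-post stability. Our algorithm is an instance of sample average approximation \citep{saa}, and our contribution is its analysis and the matching lower bound.

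Several ingredients come from elsewhere. Hosts are assigned by serial dictatorship with capacities. As in \citet{devic}, we bound the utility by converting the true optimum into a feasible solution of the estimated LP. The proof of Theorem~\ref{thm:nolog} treats resources as inventories, in the spirit of vehicle-sharing models \citep{bfl}. It bounds their idle times with the contraction argument behind the reflection map of \citet{hr}, and it uses standard dyadic chaining. The lower bound averages over coordinates as in Assouad's method \citep{tsybakov}. Its instance has one individual per pair of resources, and so resembles the $\Omega(\sqrt n)$ instance for directed oblivious routing of \citet{azar}; see also \citet{hkrl}.

\section{Technical Results}
\label{sec:results}

The algorithm $\plug(\phi)$ draws $m$ samples and computes an optimal solution $\widetilde P$ of the empirical LP with parameter $\phi$. It then outputs a random matching with marginals $\widetilde P$, using the decomposition of \citet{birkhoff}. It runs in time polynomial in $m$ and the input size.

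\begin{proposition}
\label{prop:fair}
For every $m\ge1$, $\plug(\phi)$ is $\phi$-fair and has expected utility $\E[\EOPT_\phi]$.
\end{proposition}
\begin{proof}
The output has marginals $\E[\widetilde P]$, and $\E[\widetilde P[x,k]]\ge\phi\,\E[\tilde\ell_{x,k}]=\phi\,\ell_{x,k}$. The utility claim follows by linearity.
\end{proof}

The work therefore lies in bounding $\EOPT_\phi$ from below. Section~\ref{sec:hosts} sets up the structure shared by our two analyses, Sections~\ref{sec:main} and~\ref{sec:nolog} give the analyses, and Section~\ref{sec:lower} proves the lower bound.

\subsection{Hosts and Upgrades}
\label{sec:hosts}
Let $s=\lceil\sqrt n\rceil$.

\begin{lemma}
\label{lem:hosts}
There are a map $h:\X\to\Y$ and a set $S\subseteq\Y$ with $|S|\le s$ such that $|h^{-1}(y)|\le s$ for every $y$, and every resource that $x$ strictly prefers to $h(x)$ lies in $S$.
\end{lemma}
\begin{proof}
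Let each individual in turn choose her favorite resource among those chosen fewer than $s$ times so far. Let $S$ be the set of resources that end up chosen $s$ times. Then $|S|\le n/s\le s$, and individuals only pass over resources in $S$.
\end{proof}

We call $h(x)$ the \emph{host} of $x$, and put $k_x=r_x(h(x))$ and $\tau_x=\ell_{x,k_x-1}$. Let $H$ be the $0/1$ matrix of $h$, so that $H/s$ has row and column sums at most $1$. Individual $x$ is \emph{high} in sample $t$ if $r_x(M_t(x))<k_x$, and \emph{low} otherwise. Accordingly, we split $Q=Q^{\hi}+Q^{\lo}$, where $Q^{\hi}$ keeps the entries with $r_x(y)<k_x$. We split $\widetilde Q$ in the same way.

Now fix $\phi\in(0,1)$, put $\delta=1-\phi$, and let $P^*$ be optimal for \eqref{eq:lp}. We couple $Q$ and $P^*$ by quantiles. For $u\in(0,1]$, define resources $y_x(u)$ and $z_x(u)$ by
\[
r_x(y_x(u))=\min\{k:\ell_{x,k}\ge u\},\qquad r_x(z_x(u))=\min\{k:P^*[x,k]\ge\phi u\}.
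\]
Because $P^*$ is $\phi$-fair, $x$ weakly prefers $z_x(u)$ to $y_x(u)$. Given $M_t$, draw $u_{t,x}$ uniformly from the interval $\{u:y_x(u)=M_t(x)\}$. Each $u_{t,x}$ is then uniform on $(0,1]$, and the vectors $(u_{t,x})_{x}$ are i.i.d.\ over $t$. We call $z_x(u_{t,x})$ the \emph{upgrade} of $x$ in sample $t$.

Individual $x$ is high exactly when $u_{t,x}\le\tau_x$. In that case, both $M_t(x)$ and her upgrade lie in $S$. Since $M_t$ is a matching,
\begin{equation}
\label{eq:few}
\text{at most $s$ individuals are high in any one sample.}
\end{equation}
Writing $|\cdot|$ for the length of a subset of $(0,1]$, we split $P^*=A+B$, where
\[
a_{x,z}=\phi\,|\{u\le\tau_x:z_x(u)=z\}|.
\]
The numbers $\phi\,|\{u:z_x(u)=z\}|$ are at most $p^*_{x,z}$ and sum to $\phi$ over $z$. Hence, for every $x$ and every $O\subseteq\Y$,
\begin{equation}
\label{eq:bulk}
0\;\le\;\sum_{z\in O}b_{x,z}-\phi\,|\{u>\tau_x:z_x(u)\in O\}|\;\le\;\delta .
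\end{equation}
In particular, $B\ge0$ and $B[x,k]\ge\phi\,Q^{\lo}[x,k]$.

\subsection{Near-Optimal Utility with Exact Fairness}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $\phi,\epsilon,\beta\in(0,1)$. If
\[
m\ \ge\ c_1\cdot\frac{\phi}{1-\phi}\cdot\frac{\sqrt n\,\log^2n\,\log(n/\beta)}{\epsilon^2},
\]
then $\EOPT_\phi\ge(1-\epsilon)\OPT_\phi$ with probability at least $1-\beta$. Moreover, for every $m\ge1$, $\plug(\phi)$ is exactly $\phi$-fair and has expected utility at least
\[
\left(1-c_2\sqrt{\frac{\phi}{1-\phi}\cdot\frac{\sqrt n\,\log^3n}{m}}\right)\OPT_\phi .
\]
\end{theorem}

The proof gives up an $O(\epsilon)$ fraction of $P^*$ to create slack. The adjustments that this slack allows can be made in either direction, so they form an undirected network. The sampling error is a demand vector in that network, and Theorem~\ref{thm:racke} lets us route it after checking few cuts.

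\begin{proof}
Put $\eta=\epsilon/6$ and $K=\phi s/\delta$.

\emph{A tentative solution.} Let $\widetilde A$ be the matrix that has $\phi/m$ added at $(x,z_x(u_{t,x}))$ for every high pair $(t,x)$, so that $\E[\widetilde A]=A$. Let $G$ have a single entry $1$, at a pair of maximum utility $\mu_{\max}$, and zeros elsewhere. Define
\[
W^0=(1-3\eta)(B+\widetilde A)+3\eta\phi\,(Q^{\lo}+\widetilde Q^{\hi})+\eta\delta\,(H/s+G).
\]
Each high pair $(t,x)$ thus contributes $(1-3\eta)\phi/m$ of the upgrade and $3\eta\phi/m$ of $M_t(x)$ to row $x$. The rest of $W^0$ is deterministic. The matrix
\[
\E[W^0]=(1-3\eta)P^*+3\eta\phi\,Q+\eta\delta(H/s+G)
\]
has row and column sums at most $1-\eta\delta$.

\emph{The network.} For resources $y\ne z$, let $F_{y,z}$ be the probability that the holder of $y$ in a sample is high and has upgrade $z$. Let $\widetilde F_{y,z}$ be the empirical frequency of this event. Note that $F_{y,z}=0$ unless $y,z\in S$. Call $(y,z)$ \emph{heavy} if $F_{y,z}\ge1/K$.

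The vertices of the network are a root $o$, the resources, and the pairs $(x,k)$ with $k_x\le k\le n$. We identify $(x,n+1)$ with $o$. There are four types of undirected edges:
\begin{itemize}
\item[(a)] between each resource and $o$, with capacity $\delta$;
\item[(b)] between $(x,k)$ and $(x,k+1)$, with capacity $\delta/s$;
\item[(c)] between $y$ and $(x,r_x(y))$, with capacity $\phi\,q_{x,y}$, whenever $r_x(y)\ge k_x$ and $q_{x,y}>0$;
\item[(d)] between $y$ and $z$, with capacity $\phi F_{y,z}$, for each heavy ordered pair $(y,z)$.
\end{itemize}
The network is connected, has $O(n^2)$ vertices, and does not depend on the samples. Take $\mathcal C$ and $\alpha=O(\log n)$ from Theorem~\ref{thm:racke}. By passing to complements, assume that no $C\in\mathcal C$ contains $o$.

\emph{The demands.} With $e_w$ denoting the unit vector of vertex $w$, let
\[
d_t=\sum_{x\text{ high in }t}(1-3\eta)\phi\,\bigl(e_{z_x(u_{t,x})}-e_{M_t(x)}\bigr)+\sum_{x\text{ low in }t}\phi\,\bigl(e_{(x,r_x(M_t(x)))}-e_{M_t(x)}\bigr),
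\]
and $d=\frac1m\sum_td_t-\E[d_1]$. The entries of $d$ sum to zero, and $d(x,r_x(y))=\phi(\tilde q_{x,y}-q_{x,y})$. Since $\sum_xe_{M_t(x)}$ is the same for every sample, $d(y)$ is the sum of column $y$ of $W^0-\E[W^0]$.

\emph{The demand across one cut.} Fix $C\in\mathcal C$. Let $N_t$ be the number of individuals whose term in $d_t$ has exactly one of its two vertices in $C$. Then $|d_t(C)|\le\phi N_t$. We claim that
\begin{equation}
\label{eq:cut}
\phi N_t\le2K\capa(C)\qquad\text{and}\qquad\E[\phi N_t]\le2\capa(C).
\end{equation}
Let $j=|C\cap\Y|$, and let $j'$ be the number of individuals $x$ with some $(x,k)\in C$. Edges of type (a) contribute $\delta j$ to $\capa(C)$. Edges of type (b) contribute at least $\delta j'/s$, because each individual's path ends at $o\notin C$.

At most $j$ individuals have $M_t(x)\in C$. By \eqref{eq:few}, at most $s\min\{1,j\}$ high individuals have their upgrade in $C$. At most $j'$ low individuals have their pair vertex in $C$. So $N_t\le2sj+j'\le(2s/\delta)\capa(C)$, which is the first bound.

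Next, $\E[\phi N_t]$ is the capacity of the cut edges of types (c) and (d), plus the sum of $\phi F_{y,z}$ over the separated pairs in $S\times S$ that are not heavy. There are at most $2sj$ such pairs, and each contributes less than $\delta/s$. Their total is at most $2\delta j$, which gives the second bound.

\emph{Concentration.} Let $\theta=\eta/(8\alpha)$ and $\lambda=\log(2(2|\mathcal C|+n^2+1)/\beta)$. For large enough $c_1$, we have $m\ge K\lambda/\theta^2$. By Lemma~\ref{lem:conc}, the average of $m$ i.i.d.\ variables in $[0,R]$ with mean at most $\nu$ is then within $\theta(\nu+R/K)$ of its mean, except with probability $2e^{-\lambda}$. We apply this to three kinds of variables:
\begin{itemize}
\item the positive and negative parts of $d_t(C)$ for each $C\in\mathcal C$, using \eqref{eq:cut};
\item the indicator of the event defining $F_{y,z}$ for each heavy pair, with $R=1$;
\item the terms whose average is $U(\widetilde A)$, with $R=\phi s\mu_{\max}=K\delta\mu_{\max}$ by \eqref{eq:few}.
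\end{itemize}
So with probability at least $1-\beta$, for all $C\in\mathcal C$ and all heavy $(y,z)$,
\begin{equation}
\label{eq:good}
|d(C)|\le\frac\eta\alpha\capa(C),\qquad\widetilde F_{y,z}\ge\frac{F_{y,z}}2,\qquad U(\widetilde A)\ge(1-\eta)U(A)-\eta\delta\mu_{\max}.
\end{equation}
Assume \eqref{eq:good} from now on. Theorem~\ref{thm:racke}, applied to $\alpha d/\eta$, yields a flow $f$ with net inflows $d$ that uses at most an $\eta$ fraction of each capacity.

\emph{The repair.} We obtain $W$ from $W^0$ as follows, where all amounts are signed. For an edge of type (c), add the flow from $y$ to $(x,r_x(y))$ to entry $(x,y)$. This change has size at most $\eta\phi q_{x,y}$, so the term $3\eta\phi Q^{\lo}$ covers it.

For the edge of a heavy pair $(y,z)$, divide the flow from $y$ to $z$ equally among the $m\widetilde F_{y,z}$ high pairs $(t,x)$ that have $M_t(x)=y$ and upgrade $z$. Each of them moves its share from entry $(x,z)$ to entry $(x,y)$. By \eqref{eq:good}, a share has size at most $2\eta\phi/m$. So each high pair still contributes non-negative amounts totaling $\phi/m$, of which at least $(1-5\eta)\phi/m$ is at the upgrade.

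It follows that $W\ge(1-5\eta)(B+\widetilde A)+\eta\delta G\ge0$ entrywise. By \eqref{eq:good},
\[
U(W)\ge(1-5\eta)(1-\eta)\,U(P^*)\ge(1-\epsilon)\OPT_\phi .
\]

\emph{Feasibility.} The repair increases column $y$ by the net outflow of $y$ on edges of types (c) and (d), which is $f(o\to y)-d(y)$. So column $y$ of $W$ exceeds that of $\E[W^0]$ by $f(o\to y)\le\eta\delta$, and sums to at most $1$.

For $k\ge k_x$, sum the inflow conditions over $(x,k_x),\dots,(x,k)$. The changes of type (c) to the top $k$ entries of row $x$ add up to
\begin{equation}
\label{eq:prefix}
\phi\,(\widetilde Q^{\lo}-Q^{\lo})[x,k]+f\bigl((x,k)\to(x,k+1)\bigr),
\end{equation}
and the last term has size at most $\eta\delta/s$. Row $x$ of $W^0-\E[W^0]$ sums to $\phi(\widetilde Q^{\hi}-Q^{\hi})[x,n]$, which cancels the first term of \eqref{eq:prefix} at $k=n$. Changes of type (d) preserve row sums, so row $x$ of $W$ sums to at most $1$.

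Finally, the high pairs contribute at least $\phi\widetilde Q^{\hi}[x,k]$ to $W[x,k]$. For $k<k_x$, this equals $\phi\tilde\ell_{x,k}$. For $k\ge k_x$, the deterministic part of $W^0$ contributes at least $\phi Q^{\lo}[x,k]+\eta\delta/s$, by \eqref{eq:bulk} and the term $\eta\delta H/s$. Adding \eqref{eq:prefix} gives $W[x,k]\ge\phi\tilde\ell_{x,k}$. Hence $\EOPT_\phi\ge U(W)$, which proves the first claim.

\emph{The expectation.} Assume $\OPT_\phi>0$. Let $L=(1-\EOPT_\phi/\OPT_\phi)^+\le1$ and $\kappa=c_1\phi\sqrt n\log^2n/(\delta m)$. The first claim gives $\PP[L^2>\kappa\log(n/\beta)]\le\beta$ for all $\beta\in(0,1)$. Integrating yields $\E[L^2]\le\kappa(1+\log n)$. Jensen's inequality and Proposition~\ref{prop:fair} finish the proof.
\end{proof}

\subsection{Removing the Logarithms in $n$}
\label{sec:nolog}
The logarithms in Theorem~\ref{thm:main} come from routing and from union bounds. The next theorem avoids both, and also covers $\phi=1$.

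\begin{theorem}
\label{thm:nolog}
Let $\phi\in(0,1]$ and $\epsilon\in(0,1)$. Each of the following algorithms has expected utility at least $(1-\epsilon)\OPT_\phi$:
\begin{itemize}
\item[(i)] the $(1-\epsilon)\phi$-fair algorithm $\plug((1-\epsilon)\phi)$, if $\displaystyle m\ge c_3\,\frac{\sqrt n}{\epsilon^2}\,\log\frac{e}{\max\{1-\phi,\epsilon\}}$;
\item[(ii)] the $\phi$-fair algorithm $\plug(\phi)$, if $\phi<1$ and $\displaystyle m\ge c_4\,\frac{\sqrt n}{(1-\phi)^2\epsilon^2}\,\log\frac e{1-\phi}$.
\end{itemize}
\end{theorem}

The proof builds a solution of the empirical LP one sample at a time. When a resource is overdrawn, or an individual's samples stray too far from their mean, it temporarily falls back on the sampled matching. Falling back can overdraw other resources, and the main step is to bound this cascade.

\begin{proof}
We prove the following statement. For $\phi\in(0,1)$, $\delta=1-\phi$ and $\gamma\in(0,1]$,
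\begin{equation}
\label{eq:core}
m\ge\frac s{\gamma^2}\Bigl(1+2\log\frac1\delta\Bigr)\quad\Longrightarrow\quad\E\bigl[\EOPT_{\phi/(1+250\gamma)}\bigr]\ge(1-400\gamma)\OPT_\phi .
\end{equation}
Part (i) follows by applying \eqref{eq:core} with $\gamma=\epsilon/500$ and with $\phi(1-\epsilon/2)$ in place of $\phi$. Indeed, $1-\phi(1-\epsilon/2)\ge\max\{1-\phi,\epsilon/2\}$ and $(1-\epsilon/2)/(1+\epsilon/2)\ge1-\epsilon$, and both LP values are monotone.

For (ii), apply (i) with $\epsilon'=\epsilon(1-\phi)/4$ and $\phi'=\phi/(1-\epsilon')\le\phi+2\epsilon'$. Put $w=(1-\phi')/(1-\phi)\ge1-\epsilon/2$. The matrix $wP^*+(1-w)Q$ is $\phi'$-fair, so $\OPT_{\phi'}\ge w\OPT_\phi$. Since $(1-\epsilon')w\ge1-\epsilon$, part (ii) follows. We now prove \eqref{eq:core}.

\emph{The construction.} Let $\Delta=61\gamma m$, and note that $1\le s\le\gamma^2m$. The \emph{ration} of $x$ is row $x$ of $Q+H/s$. This matrix has row and column sums at most $2$. We build a matrix $W$ by first giving each individual $\Delta+s$ rations, and then running rounds $t=1,\dots,m$. In each round, every resource is \emph{open} or \emph{closed} and every individual is \emph{active} or \emph{paused}, depending only on earlier rounds.
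\begin{itemize}
\item A paused individual $x$ receives $\phi$ units of $M_t(x)$ and $\delta/4$ rations.
\item An active individual $x$ receives $b_{x,z}$ units of every open resource $z$. If her upgrade is closed, she also receives $\phi$ units of $M_t(x)$. If it is open and she is high, she also receives $\phi$ units of the upgrade. If it is open and she is low, she receives nothing more, and we say that she \emph{defers}.
\end{itemize}
We call the amounts $b_{x,z}$ and the upgrades \emph{planned}. All other amounts given in the rounds are \emph{fallback}.

Let $J_{t,x}=\{u>\tau_x:z_x(u)\text{ is open in round }t\}$ if $x$ is active in round $t$, and $J_{t,x}=\emptyset$ otherwise. Thus $x$ defers exactly when $u_{t,x}\in J_{t,x}$. For $v\ge0$, define the martingale $N_x(\cdot,v)$ and the deviation $D_x$ by
\[
N_x(t,v)=\sum_{i\le t}\Bigl(\mathbf 1\bigl[u_{i,x}\in J_{i,x}\cap(0,v]\bigr]-\bigl|J_{i,x}\cap(0,v]\bigr|\Bigr),\qquad
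D_x(t)=\sup_{0\le v\le1}\frac{|N_x(t,v)|}{v+1/s}.
\]
Let $T_x(t)$ be the number of rounds up to $t$ in which $x$ is paused. The rules for round $t$ are:
\begin{itemize}
\item $x$ is paused if and only if $D_x(t-1)>\Delta+(\delta/4)T_x(t-1)$;
\item $y$ is closed if and only if more than $t-1+\Delta$ units of $y$ were given in rounds $1,\dots,t-1$.
\end{itemize}
Write $T_x=T_x(m)$, and let $T_y$ be the number of rounds in which $y$ is closed. The deviation $D_x$ grows by at most $s$ in an active round and is unchanged in a paused round. By induction,
\begin{equation}
\label{eq:invariant}
D_x(m)\le\Delta+s+(\delta/4)T_x ,
\end{equation}
and the right-hand side is the total number of rations that $x$ receives.

\emph{Fairness.} Fix $x$ and $k$, and consider the $m\tilde\ell_{x,k}$ rounds with $u_{t,x}\le\ell_{x,k}$. Unless $x$ defers, such a round gives her $\phi$ units of $M_t(x)$ or of her upgrade, both of which are among her top $k$ choices. If $k<k_x$, she defers in none of these rounds. If $k\ge k_x$, she defers in
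\[
\sum_t\bigl|J_{t,x}\cap(0,\ell_{x,k}]\bigr|+N_x(m,\ell_{x,k})
\]
of them. By \eqref{eq:bulk}, the amounts $b_{x,z}$ give her at least $\phi$ times the first term within her top $k$. Each ration has $\ell_{x,k}+1/s$ units within her top $k$, so by \eqref{eq:invariant}, her rations cover the second term. Therefore $W[x,k]\ge\phi m\tilde\ell_{x,k}$.

\emph{Row and column sums.} In one round, the fallback amount of $y$ is at most $\phi+\delta/2\le1$. The planned amount is at most $1+s$ by \eqref{eq:few}, and is zero if $y$ is closed. So the rounds give out at most $m+\Delta+s+1$ units of $y$. Including the initial rations, column $y$ sums to at most $m+4(\Delta+s)$.

By \eqref{eq:bulk}, an active round gives $x$ at most $1-\phi(\mathbf 1[u_{t,x}\in J_{t,x}]-|J_{t,x}|)$ units. A paused round gives her at most $1-\delta/2$ units. Using $|N_x(m,1)|\le2D_x(m)$ and \eqref{eq:invariant}, row $x$ sums to at most
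\[
2(\Delta+s)+m-(\delta/2)T_x+2D_x(m)\le m+4(\Delta+s).
\]
Since $4(\Delta+s)\le250\gamma m$, scaling $W$ shows that
\begin{equation}
\label{eq:scaled}
\EOPT_{\phi/(1+250\gamma)}\ge\frac{U(W)}{(1+250\gamma)m}.
\end{equation}

\emph{Deviations.} Let $D_x^*=\max_tD_x(t)$. We claim that for all $\lambda\ge0$,
\begin{equation}
\label{eq:tail}
\PP\bigl[D_x^*>52\gamma m+8s\lambda/\gamma\bigr]\le5e^{-\lambda}.
\end{equation}
Let $j_0$ be the largest integer with $\gamma2^{j_0/2}\le1$, so that $2^{-j_0}<2\gamma^2$. For $i\ge0$ and $0\le j\le j_0$, put $L_i=2^i/s$ and divide $(0,L_i]$ into $2^j$ equal intervals. For each such interval $I$, apply Lemma~\ref{lem:conc} to $\mathbf 1[u_{t,x}\in J_{t,x}\cap I]$, with $\theta=\gamma2^{j/2}$ and with $\lambda+i+2j$ in place of $\lambda$. The total failure probability is at most $2\sum_{i,j}2^je^{-\lambda-i-2j}\le5e^{-\lambda}$. Outside the failure event, the increment of $N_x(t,\cdot)$ over every such $I$ has size at most
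\[
2^{-j/2}\bigl(\gamma mL_i+(\lambda+i+2j)/\gamma\bigr)\qquad\text{for all }t.
\]
If $v\le L_i$ is a multiple of $L_i2^{-j_0}$, then $(0,v]$ is a disjoint union of at most one interval from each level $j$. For other $v\le L_i$, the counts are monotone in $v$, so comparing with the two neighboring multiples costs at most $mL_i2^{-j_0}\le2\gamma mL_i$.

We now sum over $j$, using $\sum_j2^{-j/2}<3.5$, $\sum_j2j\,2^{-j/2}<17$, $\max\{1,i\}\le sL_i$ and $s/\gamma\le\gamma m$. This gives $|N_x(t,v)|\le L_i(26\gamma m+4s\lambda/\gamma)$ for all $t$ and all $v\le L_i$. The least $L_i\ge v$ is at most $2(v+1/s)$, which proves \eqref{eq:tail}.

For a resource $y$, the planned amount in a round lies in $[0,2s]$. Its conditional mean is at most $\sum_xp^*_{x,y}=1$, and is zero if $y$ is closed. Let $D_y^*$ be the largest absolute value of the partial sums of these amounts minus their conditional means. By Lemma~\ref{lem:conc} with $\theta=\gamma$, the bound \eqref{eq:tail} holds for $D_y^*$ as well.

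Since $\Delta-1\ge60\gamma m$, integrating \eqref{eq:tail} over $\lambda\ge\gamma^2m/s$ gives, for each $D^*\in\{D_x^*,D_y^*\}$,
\begin{equation}
\label{eq:zeta}
\E\bigl[(D^*+1-\Delta)^+\bigr]\le\frac{40s}\gamma\,e^{-\gamma^2m/s}\le\zeta,\qquad\text{where }\zeta:=15\gamma\delta^2m .
\end{equation}

\emph{The cascade.} If $T_x\ge1$, the last paused round shows that $D_x^*>\Delta+(\delta/4)(T_x-1)$. Hence $T_x\le(4/\delta)(D_x^*+1-\Delta)^+$, and $\E[T_x]\le4\zeta/\delta$.

Let $R_y$ be the total fallback amount of $y$. Suppose that $t$ is the last round in which $y$ is closed. Then $y$ was open in $t-T_y$ earlier rounds, so $t-1+\Delta<(t-T_y)+D_y^*+R_y$. Thus in all cases,
\[
T_y\le(D_y^*+1-\Delta)^++R_y .
\]
Put $\overline T=\max_{z\in\Y}\E[T_z]$. The states in round $t$ are independent of sample $t$, and $\sum_x|\{u:y_x(u)=y\}|=1$. Therefore
\[
\E[R_y]\le\phi\sum_x\int_{\{u:\,y_x(u)=y\}}\bigl(\E[T_x]+\E[T_{z_x(u)}]\bigr)\,du+\frac\delta2\max_x\E[T_x]\le\phi\overline T+\frac{4\zeta}\delta .
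\]
With \eqref{eq:zeta}, we obtain $\overline T\le\zeta+\phi\overline T+4\zeta/\delta$, and hence $\overline T\le5\zeta/\delta^2$.

\emph{Utility.} In a round in which $x$ is active and $z$ is open, the planned amount of $z$ given to $x$ has conditional mean $b_{x,z}+a_{x,z}=p^*_{x,z}$. Hence
\[
\E[w_{x,z}]\ge p^*_{x,z}\bigl(m-\E[T_x]-\E[T_z]\bigr)\ge p^*_{x,z}\,(m-9\zeta/\delta^2)=(1-135\gamma)\,m\,p^*_{x,z}.
\]
Together with \eqref{eq:scaled}, this proves \eqref{eq:core}.
\end{proof}

\subsection{Tightness}
\label{sec:lower}
The following lower bound applies to all algorithms, regardless of their running time.

\begin{theorem}
\label{thm:lower}
Let $\phi\in(0,1]$, $n\ge25/\phi$ and $0<\epsilon\le\phi/1620$. Consider an algorithm that is given the rankings, the utilities, and $m$ samples from $\Gamma$, and has expected utility at least $(1-\epsilon)\OPT_\phi$ on every instance of size $n$.
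\begin{itemize}
\item[(i)] If it is $(1-\epsilon)\phi$-fair on every instance, then $m\ge c_5\,\phi^{5/2}\sqrt n/\epsilon^2$.
\item[(ii)] If it is $\phi$-fair on every instance, then $\phi<1$ and $m\ge c_5\,\phi^{5/2}\sqrt n/((1-\phi)\epsilon^2)$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\delta=1-\phi$, $\kappa=3\epsilon/\phi$ and $\eta=180\kappa\le1/3$. Let $g=\lfloor\sqrt{\phi n}/5\rfloor\ge\sqrt{\phi n}/10$ and $d=\lceil4g/\phi\rceil\le5g/\phi$. Let $\rho\in[0,1]$ be such that $\sigma:=\delta+\phi\rho$ is positive. We show that
\begin{equation}
\label{eq:lower}
\text{if the algorithm is $(\phi-\epsilon\sigma)$-fair on every instance, then }m\ge\frac g{\sigma\eta^2}.
\end{equation}
Taking $\rho=1$ gives (i). Taking $\rho=0$ gives (ii) for $\phi<1$, and letting $\rho\to0$ rules out $\phi=1$.

\emph{The market.} The resources include \emph{sources} $y_1,\dots,y_d$, \emph{targets} $z_1,\dots,z_g$, and a resource $y_0$ that everyone ranks last. The individuals include:
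\begin{itemize}
\item a \emph{keeper} for each source and each target, who ranks that resource first;
\item an \emph{applicant} $(i,j)$ for each $i\in[d]$ and $j\in[g]$, who ranks $z_j$ first and $y_i$ second;
\item $d+g$ \emph{traders}, who rank the sources above all other resources;
\item one further individual $x_0$.
\end{itemize}
These are $dg+2(d+g)+1\le4dg\le n$ individuals. Pad both sides to size $n$, and complete the rankings arbitrarily. The utility is $1$ for giving a source to a trader, and $0$ for every other pair.

\emph{The merits.} For $\omega\in\{0,1,2\}^g$, put
\[
\xi_j=(1+\eta)^{\omega_j}-1,\qquad p_j=a(1+\xi_j),\qquad\text{where }a=\frac\sigma{\phi d}\le\frac\sigma{4g}.
\]
Since $1+\xi_j\le2$, we have $p_0:=1-\sum_{j\ge1}p_j\ge1/2$. Draw an index $J\in\{0,\dots,g\}$ from $(p_j)$, and flip an independent coin with heads probability $\rho$. These determine a matching $M$. Source $y_i$ goes to applicant $(i,J)$ if $J\ge1$, and to its keeper otherwise. Target $z_j$ goes to the $j$th trader on heads, and to its keeper on tails. Individual $x_0$ gets $y_0$, and the rest of $M$ is completed by a fixed rule.

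Give each resource $y\ne y_0$ merits under which $M^{-1}(y)$ is first and $x_0$ is second, with all merit values set by a fixed rule. Then $M$ is the unique stable matching. Indeed, in a stable matching, each $x\ne x_0$ does at least as well as $M(x)$, since otherwise she blocks with $M(x)$. So $x_0$ gets $y_0$. As $x_0$ does not block with any $y\ne y_0$, each such $y$ goes to $M^{-1}(y)$. Note that a sample is a function of $J$ and the coin, and that this function does not depend on $\omega$.

\emph{The optimum.} Start from $\phi Q$. For each applicant $(i,j)$, move $\sigma/d\le\phi p_j$ from $y_i$ to $z_j$. For each $j\le g$, move the $j$th trader's mass $\phi\rho$ from $z_j$ evenly to the sources. Finally, give every trader $\delta/d$ of each source. Mass only moves to preferred resources, so the result meets the $\phi$-fairness constraints. Its rows sum to at most $1$. Each target's column sums to $\phi-\phi\rho+\sigma=1$, and each source's column sums to $\phi+(-g\sigma+g\phi\rho+(d+g)\delta)/d=1$. Therefore
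\[
\OPT_\phi\ge U_0:=g\sigma+d\delta,\qquad\text{and}\qquad U_0\le2\sigma d .
\]

\emph{The output estimates $\xi$.} Let $Z_j\ge0$ be the number of sources that the output gives to the applicants $(\cdot,j)$. By fairness, the keeper of $z_j$ gets $z_j$ with probability at least $(\phi-\epsilon\sigma)(1-\rho)\ge1-\sigma-\epsilon\sigma$. Summing the top-$2$ constraints of the applicants $(\cdot,j)$ thus gives
\[
\E[Z_j]+\sigma+\epsilon\sigma\ge(\phi-\epsilon\sigma)\,dp_j .
\]
Since $\phi dp_j=\sigma(1+\xi_j)$ and $dp_j\le2/\phi$, we get $\E[Z_j]\ge\sigma(\xi_j-\kappa)$.

The keepers receive at least $(\phi-\epsilon\sigma)p_0d$ sources in expectation, and $d-\phi p_0d=U_0+\sigma\sum_j\xi_j$. So the expected utility is at most $U_0+\epsilon\sigma d-\sum_j(\E[Z_j]-\sigma\xi_j)$. By assumption, it is at least $U_0-2\epsilon\sigma d$. Hence $\sum_j(\E[Z_j]-\sigma\xi_j)\le3\epsilon\sigma d\le5\kappa\sigma g$.

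Define $f_j(\omega)=\E_\omega[Z_j/\sigma+\kappa]$. For every $\omega$, we have shown that
\[
f_j(\omega)\ge\xi_j\quad\text{for all }j,\qquad\text{and}\qquad\sum_j\bigl(f_j(\omega)-\xi_j\bigr)\le6\kappa g .
\]
By averaging over $j$ and $\omega$, there are an index $j$ and values of the other coordinates for which the three gaps $f_j-\xi_j$ at $\omega_j=0,1,2$ sum to at most $18\kappa=\eta/10$. The corresponding values of $f_j$ satisfy
\begin{equation}
\label{eq:three}
f^{(0)}\le\eta/10,\qquad f^{(1)}\ge\eta,\qquad f^{(2)}\le2\eta+\eta^2+\eta/10\le5\eta/2 .
\end{equation}

\emph{Non-negative estimators need many samples.} Let $\pi_0,\pi_1,\pi_2$ be the three corresponding distributions of $J$. For every index $j'\ge1$, we have $\pi_1(j')^2=\pi_0(j')\pi_2(j')$. Also, $\pi_i(0)=\bar p-a(1+\eta)^i\ge1/2$ for some $\bar p\le1$, so
\[
\pi_1(0)^2=\pi_0(0)\pi_2(0)+\bar p\,a\eta^2\le(1+4a\eta^2)\,\pi_0(0)\pi_2(0).
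\]
Hence the three probabilities of any sequence of $m$ indices and coins satisfy $\Pi_1^2\le(1+4a\eta^2)^m\,\Pi_0\Pi_2$. Given this sequence, the conditional mean of $Z_j/\sigma+\kappa$ is non-negative and does not depend on $\omega$. The Cauchy--Schwarz inequality therefore gives
\[
(f^{(1)})^2\le(1+4a\eta^2)^m\,f^{(0)}f^{(2)} .
\]
By \eqref{eq:three}, $(1+4a\eta^2)^m\ge4$. So $m\ge1/(4a\eta^2)\ge g/(\sigma\eta^2)$, which proves \eqref{eq:lower}.
\end{proof}

\section{Extensions}
\label{sec:extensions}

\paragraph{Beyond Fairness in Expectation.}
Suppose that the computed lottery must itself be approximately fair, with high probability over the samples. Then the right dependence on $n$ is linear, up to a logarithm. The upper bound below follows the argument of \citet{devic}, with multiplicative estimates in place of additive ones.

\begin{proposition}
\label{prop:conditional}
Let $\phi\in(0,1]$ and $\epsilon,\beta\in(0,1)$. From $O(n\log(n/\beta)/\epsilon^2)$ samples, one can compute a doubly stochastic matrix that, with probability at least $1-\beta$, is $(1-\epsilon)\phi$-fair and has utility at least $(1-\epsilon)\OPT_\phi$. With fewer than $\lfloor\phi n/8\rfloor$ samples, no algorithm computes a $\phi/2$-fair matrix with probability at least $1/2$ on every instance.
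\end{proposition}
\begin{proof}
Let $\eta=\epsilon/3$, and let $Q_0$ have all entries $1/n$. By Lemma~\ref{lem:conc} with $\theta=\eta$ and a union bound, $\widetilde Q+\eta Q_0\ge(1-\eta)Q$ entrywise with probability at least $1-\beta$. In that case,
\[
W=(1-\eta)(P^*-\phi Q)+\phi(\widetilde Q+\eta Q_0)
\]
satisfies $W\ge(1-\eta)P^*$ and $W[x,k]\ge\phi\tilde\ell_{x,k}$, and has row and column sums at most $1+\eta$. So an optimum $\widetilde P$ of the empirical LP with parameter $\phi/(1+\eta)$ has utility at least $\frac{1-\eta}{1+\eta}\OPT_\phi$. Output $(\widetilde P+\eta Q_0)/(1+\eta)$. Its fairness and utility are within a factor $(1-\eta)/(1+\eta)^2\ge1-\epsilon$ of $\phi$ and $\OPT_\phi$.

For the lower bound, let all individuals share one ranking, and let $T$ be a uniformly random set of $t=\lfloor\phi n/8\rfloor$ individuals. Under $\Gamma$, a uniform member of $T$ has the highest merit for every resource, and the others follow in a fixed order. A $\phi/2$-fair matrix gives each member of $T$ the top resource with probability at least $\phi/(2t)$. At most $n/4$ individuals can receive this much. Given fewer than $t$ samples, a random unobserved member of $T$ is uniform over at least $7n/8$ individuals. So the success probability is at most $2/7$.
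\end{proof}

\paragraph{Beyond Worst-case Preferences.}
The proofs of Theorems~\ref{thm:main} and~\ref{thm:nolog} use $s$ only through Lemma~\ref{lem:hosts}. Hence $\sqrt n$ can be replaced by any integer $s\ge1$ for which that lemma's conclusion holds. For example, if no resource is the first choice of more than $s$ individuals, take $h(x)$ to be the first choice of $x$ and $S=\emptyset$. Then $O(s/\epsilon^2)$ samples suffice for fixed $\phi<1$.

\paragraph{Beyond Stable Matchings.}
The upper bounds use only that $M_1,\dots,M_m$ are i.i.d.\ perfect matchings. They hold unchanged for entitlements defined by any other rule, such as resource-proposing Gale--Shapley or random serial dictatorship.

\section{Future Work}
\label{sec:future}
For fixed $\phi\in(0,1)$, our bounds match up to constants. Some gaps remain when $\phi$ varies. For exact fairness with $\phi$ near $1$, the bounds differ by a factor $O(\log^3n)$. For approximate fairness at $\phi=1$, they differ by $O(\log(1/\epsilon))$. We have also not determined the right power of $\phi$ as $\phi\to0$.

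Theorem~\ref{thm:lower} assumes a fixed sample budget, and its instances have strongly correlated merits. It would be interesting to know how much is saved in expectation by an algorithm that decides adaptively when to stop, and whether independent merits allow fewer than $\sqrt n$ samples.

\end{document}
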